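\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\bx}{\mathbf x}
\newcommand{\bn}{\mathbf n}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bg}{\mathbf g}
\newcommand{\bd}{\mathbf d}
\newcommand{\mB}{\mathsf B}
\newcommand{\mC}{\mathsf C}
\newcommand{\mD}{{\mathsf D}}
\newcommand{\ri}{\mathrm i}
\newcommand{\re}{\mathrm e}
\newcommand{\N}[1]{\|#1\|}
\newcommand{\Hk}{{H^1_k}}
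\newcommand{\Ccont}{C_{\mathrm{cont}}}
\newcommand{\Ccoer}{C_{\mathrm{coer}}}
\newcommand{\ov}{\overline}

\title{Can the GMRES error bounds for a coercive Helmholtz formulation be proved by elementary means?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diwan, Moiola and Spence proved $k$-explicit error bounds for preconditioned, weighted GMRES applied to a coercive formulation of the Helmholtz impedance problem, on domains that are star-shaped with respect to a ball. We give a short, self-contained proof. The original argument depends on the GMRES estimate of Beckermann, Goreinov and Tyrtyshnikov, and hence on complex approximation theory. We replace that estimate by an identity between three consecutive residuals, which follows from their orthogonality relations. Under the original hypotheses (cubic $C^1$ elements, zero initial guess, and scaling assumptions on the solution), the proof also gives more. For the parameter choice $A=1/3$, a prescribed relative error is reached with $hk^{4/3}$ small and $O(k)$ iterations, in place of $hk^{7/4}$ small and $O(k\log k)$ iterations.
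\end{abstract}

\section{Introduction: the aims of this paper}\label{sec:intro}

A $k$-explicit error bound for an iteratively computed solution of $\Delta u+k^2u=-f$ has three ingredients:
\begin{enumerate}
\item stability of the variational formulation;
\item a bound on the Galerkin error in terms of $k$ and the meshwidth $h$;
\item a bound on the error left after $m$ steps of the solver.
\end{enumerate}

Diwan, Moiola and Spence \cite{DMS} assembled these for the coercive formulation of the interior impedance problem due to Moiola and Spence \cite{MS} (the \emph{MS formulation}), which contains a parameter $A$. They assume that the domain is star-shaped with respect to a ball and that the solution scales with $k$ in a prescribed way. They discretise with cubic $C^1$ elements and run GMRES from the zero vector, with a Gram matrix as both weight and preconditioner. Their main result \cite[Theorems 5.2 and 5.3]{DMS} is that the relative error is below a given tolerance, uniformly in $k$, if
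\begin{equation}\label{eq:old}
\begin{aligned}
&hk^{7/4}\le C \quad\text{and}\quad m\ge m_0\,k\log k &&\quad\text{when } A=1/3,\\
&hk^{3/2}\le C \quad\text{and}\quad m\ge m_0 &&\quad\text{when } A=k^2.
\end{aligned}
\end{equation}

The deep step is the third. Let $\mu$ be the ratio of the coercivity constant to the continuity constant; for $A=1/3$ one has $\mu\gtrsim1/k$. Elman's elementary estimate \cite{El,EES} gives $O(\mu^{-2})$ iterations, which is not enough for \eqref{eq:old}. The count $O(\mu^{-1})$ used in \cite{DMS} is a theorem of Beckermann, Goreinov and Tyrtyshnikov \cite{BGT}. Its proof combines a Crouzeix-type bound on functions of matrices with polynomial approximation on a segment of a disc.

We address two questions.
\begin{enumerate}
\item[Q1.] Can the count $O(\mu^{-1})$ be read off directly from the definition of GMRES?
\item[Q2.] Can both lines of \eqref{eq:old} then be proved by one short argument from first principles?
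\end{enumerate}
The answer to both is yes. For Q1, the point is that the GMRES residuals for any nonsingular matrix $\mC$ satisfy
\begin{equation}\label{eq:key0}
\langle \mC\br^m,\br^m\rangle=\big\langle \mC(\br^m-\br^{m-1}),\,\br^m-\br^{m+1}\big\rangle .
\end{equation}
Coercivity bounds the left-hand side from below, while continuity and Pythagoras' theorem bound the right-hand side by the progress made in two steps.

The three ingredients are proved in \S\ref{sec:form}, \S\ref{sec:acc} and \S\ref{sec:iter}, and are combined in \S\ref{sec:main}. Apart from linear algebra, the proof of the main theorem uses only the divergence theorem, density of smooth functions and standard polynomial interpolation. The coercivity argument in \S\ref{sec:form} is that of \cite{MS}, and is included so that nothing is assumed. The idea of taking two steps at a time comes from the extragradient method \cite{Ko,Ts}. This and other related work is discussed in \S\ref{sec:other}.

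\section{Definition and basic properties of the MS formulation}\label{sec:form}

\subsection{The problem, the formulation and the norms}\label{sec:setting}

Throughout, $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded Lipschitz domain with boundary $\Gamma$, outward normal $\bn$ and diameter $L$. It is star-shaped with respect to a ball centred at the origin, so that $|\bx|\le L$ on $\ov\Omega$ and, for some $\gamma>0$, $\bx\cdot\bn\ge\gamma L$ almost everywhere on $\Gamma$. As in \cite{DMS}, we assume that
\begin{equation}\label{eq:beta}
k\ge k_0>0,\qquad \frac L2\Big(1+\frac4\gamma+\frac\gamma2\Big)\le\beta\le\beta_0 .
\end{equation}
The constants hidden in $\lesssim$, $\gtrsim$ and $\sim$ depend only on $\Omega,\gamma,\beta_0,k_0$ and, where these are in force, on the constants in Assumptions \ref{ass:1} and \ref{ass:2}. The norms of $L^2(\Omega)$ and $L^2(\Gamma)$ are written $\N\cdot$ and $\N\cdot_\Gamma$. Put
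\[
\cL v:=\Delta v+k^2v,\qquad \cM v:=\bx\cdot\nabla v-\ri k\beta v+\frac{d-1}2v .
\]
For $f\in L^2(\Omega)$ and $g\in L^2(\Gamma)$, the interior impedance problem is
\begin{equation}\label{eq:IIP}
\cL u=-f\ \text{ in }\Omega,\qquad \partial_nu-\ri ku=g\ \text{ on }\Gamma .
\end{equation}

\begin{definition}[The MS forms \cite{MS}]
For $w,v\in H^2(\Omega)$, let $Q(w,v):=\nabla w\cdot\ov{\nabla v}-k^2w\ov v$ and
\begin{align}
b(w,v):={}&\int_\Omega\Big(\nabla w\cdot\ov{\nabla v}+k^2w\ov v+\Big(\cM w+\frac A{k^2}\cL w\Big)\ov{\cL v}\Big)\notag\\
&-\int_\Gamma\Big(\ri kw\,\ov{\cM v}+\cM w\,\ov{\partial_nv}-(\bx\cdot\bn)\,Q(w,v)\Big),\label{eq:b}\\
G(v):={}&\int_\Omega f\,\Big(\ov{\cM v}-\frac A{k^2}\ov{\cL v}\Big)+\int_\Gamma g\,\ov{\cM v}.\notag
\end{align}
\end{definition}

In \cite{MS,DMS} the last two boundary terms of \eqref{eq:b} are written with tangential gradients. The form is the same, because the two contributions $\pm(\bx\cdot\bn)\partial_nw\,\ov{\partial_nv}$ cancel. Those papers work in a space larger than $H^2(\Omega)$. We do not need it, since both the $C^1$ finite elements and the solutions considered in the main theorem lie in $H^2(\Omega)$.

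\begin{definition}[The two cases and their norms]\label{def:cases}
Let
\[
\N v_\Hk^2:=\N{\nabla v}^2+k^2\N v^2,\qquad |v|_{\Gamma,k}^2:=\N{\nabla v}_\Gamma^2+k^2\N v_\Gamma^2 .
\]
We always assume that one of the following holds:
\begin{alignat*}{4}
&\text{Case 1:}\quad&&A=1/3,\quad&&\kappa:=k,\quad&&\N v_V^2:=k^{-2}\N{\Delta v}^2+\N v_\Hk^2+|v|_{\Gamma,k}^2;\\
&\text{Case 2:}\quad&&A=k^2,\quad&&\kappa:=1,\quad&&\N v_V^2:=\N{\cL v}^2+\N v_\Hk^2+|v|_{\Gamma,k}^2 .
\end{alignat*}
\end{definition}

These are the norms $\N\cdot_{V_1}$ and $\N\cdot_{V_2}$ of \cite[\S\S4--5]{DMS}. Since $k^{-1}\N{\cL v-\Delta v}=k\N v$, in both cases
\begin{equation}\label{eq:equiv}
\N v_V^2\sim\kappa^{-2}\N{\cL v}^2+\N v_\Hk^2+|v|_{\Gamma,k}^2,\qquad \frac A{k^2}\sim\kappa^{-2},\qquad 1\lesssim\kappa\lesssim k .
\end{equation}
This lets us treat the two cases together.

\subsection{Consistency, continuity and coercivity}

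\begin{lemma}[Properties of the MS forms]\label{lem:MS}
If $u\in H^2(\Omega)$ solves \eqref{eq:IIP}, then $b(u,v)=G(v)$ for all $v\in H^2(\Omega)$. Moreover, for all $w,v\in H^2(\Omega)$,
\begin{align}
\Re\, b(v,v)&\gtrsim\N v_V^2,\label{eq:coer}\\
|b(w,v)|&\lesssim\big(\N w_V+\kappa\N w_\Hk\big)\N v_V\lesssim\kappa\N w_V\N v_V,\label{eq:cont}\\
|G(v)|&\lesssim\big(\N f+\N g_\Gamma\big)\N v_V.\label{eq:G}
\end{align}
\end{lemma}

\begin{proof}
For smooth functions the product rule gives
\[
\nabla\cM w=\cM\nabla w+\nabla w,\qquad (\cM w)\ov v+w\,\ov{\cM v}=\nabla\cdot(\bx\,w\ov v)-w\ov v,
\]
where $\cM$ acts componentwise on vectors. Using the second formula for the pairs $(w,v)$ and $(\partial_iw,\partial_iv)$, we obtain the Morawetz identity (see \cite{ML,MS})
\[
\nabla\cdot\big(\cM w\,\ov{\nabla v}+\ov{\cM v}\,\nabla w-\bx\,Q(w,v)\big)=\cM w\,\ov{\cL v}+\cL w\,\ov{\cM v}+\nabla w\cdot\ov{\nabla v}+k^2w\ov v .
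\]
Integrating this over $\Omega$ turns \eqref{eq:b} into
\begin{equation}\label{eq:b2}
b(w,v)=\int_\Omega\cL w\,\Big(\frac A{k^2}\ov{\cL v}-\ov{\cM v}\Big)+\int_\Gamma(\partial_nw-\ri kw)\,\ov{\cM v}.
\end{equation}
By density \eqref{eq:b2} holds on $H^2(\Omega)$, and $w=u$ gives $b(u,v)=G(v)$.

Now add \eqref{eq:b} and \eqref{eq:b2} with $w=v$ and take real parts. The products of $\cM v$ with $\cL v$ and with $\partial_nv$ cancel, leaving
\[
2\Re\,b(v,v)=\frac{2A}{k^2}\N{\cL v}^2+\N v_\Hk^2+\int_\Gamma\Big((\bx\cdot\bn)|\nabla v|^2+(2\beta-\bx\cdot\bn)k^2|v|^2-2\Re\big(\ri kv\,\bx\cdot\ov{\nabla v}\big)\Big).
\]
The last term has modulus at most $\frac{\gamma L}2|\nabla v|^2+\frac{2L}\gamma k^2|v|^2$. By \eqref{eq:beta} and $\gamma L\le\bx\cdot\bn\le L$, the boundary integral is therefore at least $\frac{\gamma L}2|v|_{\Gamma,k}^2$, and \eqref{eq:coer} follows from \eqref{eq:equiv}.

Finally, $|\cM v|\lesssim|\nabla v|+k|v|$ pointwise, and $\N{\cL v}\lesssim\kappa\N v_V$. By the Cauchy--Schwarz inequality and \eqref{eq:equiv}, the term $\int_\Omega\cM w\,\ov{\cL v}$ in \eqref{eq:b} has modulus $\lesssim\kappa\N w_\Hk\N v_V$, and every other term has modulus $\lesssim\N w_V\N v_V$. This proves \eqref{eq:cont}. The same bounds give \eqref{eq:G}, because $Ak^{-2}\kappa\lesssim1$.
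\end{proof}

\section{Accuracy of the Galerkin approximation}\label{sec:acc}

\subsection{The finite-element space}

Let $V_N\subset H^2(\Omega)$ be a finite-dimensional space with a real basis $\phi_1,\dots,\phi_N$ and meshwidth $h\le L$. By \eqref{eq:coer} there is a unique $u_N\in V_N$ such that $b(u_N,v)=G(v)$ for all $v\in V_N$.

\begin{assumption}[Approximation order and oscillation]\label{ass:1}
For a fixed integer $p\ge2$:
\begin{enumerate}
\item[(i)] for each $w\in H^{p+1}(\Omega)$ there is $\Pi w\in V_N$ such that
\[
\N{w-\Pi w}_{H^s(\Omega)}\lesssim h^{p+1-s}\N w_{H^{p+1}(\Omega)},\qquad s=0,1,2;
\]
\item[(ii)] the solution $u$ of \eqref{eq:IIP} lies in $H^{p+1}(\Omega)$, and $\N u_{H^{p+1}(\Omega)}\lesssim k^p\N u_\Hk$.
\end{enumerate}
\end{assumption}

\begin{remark}[The setting of \cite{DMS} is the case $p=3$]\label{rem:cubic}
Assumption 3.4 of \cite{DMS} is that $\N u_{H^{s+1}(\Omega)}\lesssim k\N u_{H^s(\Omega)}$ for $s=0,\dots,3$, which implies (ii).

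The spaces used in \cite{DMS} are $C^1$ piecewise cubics on an interval and their tensor products on a rectangle. For these, and so for any space containing them, (i) is the classical estimate for Hermite interpolation (cf.\ \cite{BSV}). We recall the argument. Let $E$ be the error operator of cubic Hermite interpolation in one variable. The Bramble--Hilbert lemma on each element gives $\N{(Ew)^{(i)}}\lesssim h^{t-i}\N{w^{(t)}}$ for $0\le i\le2\le t\le4$, which settles $d=1$. For $d=2$ the error operator is $E_x+E_y-E_xE_y$. To bound its derivative $\partial_x^i\partial_y^j$ with $i+j\le2$, take $t=4-j$ in the first term, $t=4-i$ in the second, and $t=2$ in each variable in the third. Each term is then $\lesssim h^{4-i-j}\N w_{H^4(\Omega)}$.
\end{remark}

\subsection{The error bound}

Define the exponent
\begin{equation}\label{eq:a}
a:=\frac{p+1}p\ \text{ in Case 1},\qquad a:=\frac p{p-1}\ \text{ in Case 2}.
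\end{equation}

\begin{proposition}[Relative Galerkin error]\label{prop:gal}
Under Assumption \ref{ass:1}, if $hk^a\le\min\{1,k_0^{a-1}\}$, then
\[
\N{u-u_N}_V\lesssim(hk^a)^{p-1}\N u_\Hk .
\]
\end{proposition}

\begin{proof}
Put $e:=u-\Pi u$ and $z:=u_N-\Pi u\in V_N$. Consistency gives $b(z,z)=b(e,z)$, so by \eqref{eq:coer} and \eqref{eq:cont},
\begin{equation}\label{eq:cea}
\N{u-u_N}_V\le\N e_V+\N z_V\lesssim\N e_V+\kappa\N e_\Hk .
\end{equation}
For $\phi\in H^1(\Omega)$ we have $\gamma L\N\phi_\Gamma^2\le\int_\Omega\nabla\cdot(\bx|\phi|^2)\lesssim\N\phi\,\N\phi_{H^1(\Omega)}$. Applying this to $e$ and $\nabla e$, and using $\kappa\lesssim k$, we find
\[
|e|_{\Gamma,k}^2\lesssim\N{\nabla e}\,\N e_{H^2(\Omega)}+k^2\N e\,\N e_{H^1(\Omega)}\lesssim\kappa^{-2}\N e_{H^2(\Omega)}^2+k^2\N e_\Hk^2 .
\]
Also $\N{\cL e}\lesssim\N e_{H^2(\Omega)}+k\N e_\Hk$, and $hk\le k_0^{1-a}hk^a\le1$. Hence \eqref{eq:cea}, \eqref{eq:equiv} and Assumption \ref{ass:1} give
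\[
\N{u-u_N}_V\lesssim\kappa^{-1}\N e_{H^2(\Omega)}+k\N e_\Hk\lesssim\big(\kappa^{-1}h^{p-1}k^p+h^pk^{p+1}\big)\N u_\Hk .
\]
The bracket equals $(hk)^{p-1}+(hk^a)^p$ in Case 1 and $(hk^a)^{p-1}(1+hk)$ in Case 2. Both are $\lesssim(hk^a)^{p-1}$.
\end{proof}

\section{Solution by GMRES}\label{sec:iter}

\subsection{GMRES convergence from three consecutive residuals}

Let $\mD$ be a Hermitian positive-definite $N\times N$ matrix, and let $\langle\bv,\bw\rangle_\mD:=\bw^*\mD\bv$, with norm $\N\cdot_\mD$. Consider a nonsingular system $\mC\bu=\bd$ and an initial guess $\bu^0$. The $m$th iterate $\bu^m$ of GMRES \cite{SS} with weight $\mD$ minimises the $\mD$-norm of the residual $\br^m:=\bd-\mC\bu^m$ over $\bu^0+\cK^m$, where
\[
\cK^m:=\operatorname{span}\{\br^0,\mC\br^0,\dots,\mC^{m-1}\br^0\}.
\]
By the normal equations for this least-squares problem,
\begin{equation}\label{eq:proj}
\br^m\in\br^0+\mC\cK^m\subset\cK^{m+1},\qquad \br^m\perp_\mD\mC\cK^m .
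\end{equation}

\begin{lemma}[Two-step estimate for weighted GMRES]\label{lem:key}
Suppose that there are $\Ccont,\Ccoer>0$ such that
\begin{equation}\label{eq:fov}
\N{\mC\bv}_\mD\le\Ccont\N\bv_\mD,\qquad|\langle\mC\bv,\bv\rangle_\mD|\ge\Ccoer\N\bv_\mD^2\qquad\text{for all }\bv\in\mathbb C^N,
\end{equation}
and let $\mu:=\Ccoer/\Ccont\in(0,1]$. Then
\begin{equation}\label{eq:three}
\N{\br^{m+1}}_\mD^2+2\mu\N{\br^m}_\mD^2\le\N{\br^{m-1}}_\mD^2\qquad\text{for all }m\ge1 .
\end{equation}
Consequently $\N{\br^m}_\mD\le2\re^{-\mu m/4}\N{\br^0}_\mD$ for all $m\ge0$.
\end{lemma}

\begin{proof}
If $i<j$, then both $\mC\br^i$ and $\br^i-\br^j$ lie in $\mC\cK^j$, and so are orthogonal to $\br^j$ by \eqref{eq:proj}. Thus
\[
\langle\mC\br^i,\br^j\rangle_\mD=0,\qquad\N{\br^i-\br^j}_\mD^2=\N{\br^i}_\mD^2-\N{\br^j}_\mD^2\qquad(i<j).
\]
The first relation removes three of the four terms in the expansion of the right-hand side of \eqref{eq:key0}, which proves that identity. Therefore
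\begin{align*}
\Ccoer\N{\br^m}_\mD^2&\le\big|\big\langle\mC(\br^m-\br^{m-1}),\,\br^m-\br^{m+1}\big\rangle_\mD\big|\\
&\le\frac{\Ccont}2\Big(\N{\br^{m-1}-\br^m}_\mD^2+\N{\br^m-\br^{m+1}}_\mD^2\Big)
=\frac{\Ccont}2\Big(\N{\br^{m-1}}_\mD^2-\N{\br^{m+1}}_\mD^2\Big),
\end{align*}
which is \eqref{eq:three}. Since $\N{\br^{m+1}}_\mD\le\N{\br^m}_\mD$, every two steps divide the squared residual norm by at least $1+2\mu\ge\re^\mu$. Hence $\N{\br^m}_\mD\le\re^{-\mu(m-1)/4}\N{\br^0}_\mD$, and $\re^{\mu/4}<2$.
\end{proof}

\subsection{Application to the MS formulation}\label{sec:apply}

Let $(\cdot,\cdot)_V$ be the inner product of $\N\cdot_V$, and set
\[
\mB_{ij}:=b(\phi_j,\phi_i),\qquad\mD_{ij}:=(\phi_j,\phi_i)_V,\qquad\bg_i:=G(\phi_i).
\]
The real symmetric positive-definite matrix $\mD$ is the preconditioner of \cite{DMS}, called $\mD_k^{(1)}$ there in Case 1 and $\mD_k^{(2)}$ in Case 2. The coefficient vector $\bu$ of $u_N$ solves $\mB\bu=\bg$. We apply GMRES with weight $\mD$ to the left-preconditioned system, so that $\mC=\mD^{-1}\mB$ and $\bd=\mD^{-1}\bg$. Let $u_N^m\in V_N$ be the function with coefficient vector $\bu^m$.

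If $w,v\in V_N$ have coefficient vectors $\bw,\bv$, then
\begin{equation}\label{eq:dict}
\N\bv_\mD=\N v_V,\qquad\langle\mC\bw,\bv\rangle_\mD=b(w,v),\qquad\langle\bd,\bv\rangle_\mD=G(v).
\end{equation}
By Lemma \ref{lem:MS}, condition \eqref{eq:fov} therefore holds with the coercivity and continuity constants of $b$, and these satisfy $\Ccoer\gtrsim1$ and $\Ccont\lesssim\kappa$.

\begin{theorem}[$k$-explicit GMRES convergence]\label{thm:gmres}
In the setting of \S\ref{sec:setting}, there is $C_1>0$, independent of $k$ and $V_N$, with the following property. If $0<\delta<1$ and $m\ge C_1\kappa\log(2/\delta)$, then $\N{\br^m}_\mD\le\delta\N{\br^0}_\mD$. If in addition $\bu^0=\mathbf 0$, then
\begin{equation}\label{eq:alg}
\N{u_N-u_N^m}_V\le\frac{\Ccont}{\Ccoer}\,\delta\,\N{u_N}_V\qquad\text{and}\qquad\N{u_N-u_N^m}_V\lesssim\delta\big(\N f+\N g_\Gamma\big).
\end{equation}
\end{theorem}

\begin{proof}
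The residual bound is Lemma \ref{lem:key} with $\mu\gtrsim1/\kappa$. Since $\br^m=\mC(\bu-\bu^m)$, coercivity gives $\Ccoer\N{u_N-u_N^m}_V\le\N{\br^m}_\mD\le\delta\N{\br^0}_\mD$. If $\bu^0=\mathbf 0$, then $\br^0=\mC\bu=\bd$. The $\mD$-norm of this vector is at most $\Ccont\N{u_N}_V$, and it is $\lesssim\N f+\N g_\Gamma$ by \eqref{eq:dict} and \eqref{eq:G}.
\end{proof}

\section{The total error of the GMRES iterates}\label{sec:main}

To pass to relative errors we need to compare the data with the solution.

\begin{assumption}[Size of the data]\label{ass:2}
The solution of \eqref{eq:IIP} satisfies $\N f+\N g_\Gamma\lesssim\N u_\Hk$.
\end{assumption}

This follows from Assumption 5.1 of \cite{DMS}, which requires both norms of $u$ in Definition \ref{def:cases} to be comparable to $\N u_\Hk$. Indeed, $\N f+\N g_\Gamma\lesssim\N{\cL u}+|u|_{\Gamma,k}$.

\begin{theorem}[Main result, for $A=1/3$ and $A=k^2$]\label{thm:main}
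Let $\Omega$ be a bounded Lipschitz domain that is star-shaped with respect to a ball centred at the origin. Let \eqref{eq:beta} and Assumptions \ref{ass:1} and \ref{ass:2} hold, and let $\kappa$ and $a$ be given by Definition \ref{def:cases} and \eqref{eq:a}. Let $u_N^m$ be the weighted GMRES iterates of \S\ref{sec:apply}, with $\bu^0=\mathbf 0$.

For each $0<\epsilon<1$ there are $C,m_0>0$, independent of $h$ and of $k\ge k_0$, such that
\[
hk^a\le C\quad\text{and}\quad m\ge m_0\kappa\qquad\Longrightarrow\qquad\N{u-u_N^m}_\Hk\le\epsilon\N u_\Hk .
\]
In particular, for $p=3$ it is enough that
\begin{equation}\label{eq:new}
\begin{aligned}
&hk^{4/3}\le C\quad\text{and}\quad m\ge m_0\,k&&\quad\text{when }A=1/3,\\
&hk^{3/2}\le C\quad\text{and}\quad m\ge m_0&&\quad\text{when }A=k^2.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Take $C\le\min\{1,k_0^{a-1}\}$, $0<\delta<1$ and $m_0:=C_1\log(2/\delta)$. By Proposition \ref{prop:gal}, the second bound in \eqref{eq:alg} and Assumption \ref{ass:2},
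\[
\N{u-u_N^m}_\Hk\le\N{u-u_N}_V+\N{u_N-u_N^m}_V\lesssim\big(C^{p-1}+\delta\big)\N u_\Hk .
\]
Now choose $C$ and $\delta$ small enough in terms of $\epsilon$.
\end{proof}

\section{Conclusions}

\subsection{Comparison with the results of \cite{DMS}}

Theorem \ref{thm:gmres} contains the iteration bounds \cite[Theorems 4.6 and 4.7]{DMS}. By Remark \ref{rem:cubic} and the comment after Assumption \ref{ass:2}, Theorem \ref{thm:main} applies with $p=3$ in the setting of \cite{DMS}. The second line of \eqref{eq:new} is then \cite[Theorem 5.3]{DMS}. The first line implies \cite[Theorem 5.2]{DMS}, because $hk^{4/3}\le k_0^{-5/12}hk^{7/4}$ and, for $k_0>1$, $k\lesssim k\log k$.

The two gains for $A=1/3$ need no additional argument. The exponent $4/3$ appears because the factor $\kappa$ in \eqref{eq:cont} multiplies only the $H^1_k$ norm. The logarithm disappears because the initial residual is bounded by the data rather than by $u_N$. We do not prove the exponent $6/5$ that is observed numerically in \cite{DMS}.

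Three conventions are implicit in the statements of \cite[Theorems 5.2 and 5.3]{DMS}.
\begin{enumerate}
\item The initial guess is zero, as it is in the proofs there.
\item The condition $m\ge m_0k\log k$ allows $m=0$ when $k\le1$. It must therefore be read either with $k_0>1$ or with $\log(2+k)$ in place of $\log k$. Theorem \ref{thm:main} covers both readings.
\item The statements speak of $C^1$ elements of fixed degree, while the proofs treat cubics. Theorem \ref{thm:main} with $p=3$ covers cubics and higher degrees. With $p=2$ it also covers quadratics when $A=1/3$, since then $a=3/2<7/4$. When $A=k^2$, quadratics must be excluded, as the next remark shows.
\end{enumerate}

\begin{remark}[Quadratic elements with $A=k^2$]
Take $\Omega=(-1,1)$, $u=\re^{\ri kx}$, and $C^1$ quadratics on a uniform mesh. On each element $(\cL u_N)'=k^2u_N'$. The inverse inequality for polynomials, \eqref{eq:coer} and \eqref{eq:G} give
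\[
hk^2\N{u_N'}\lesssim\N{\cL u_N}\le\N{u_N}_V\lesssim\N g_\Gamma\lesssim\N{u'} .
\]
If $hk^2\to\infty$, then $\N{u_N'}/\N{u'}\to0$, and the relative $H^1_k$ error of $u_N$ has lower limit at least $1/\sqrt2$. The exponent $a=2$ in Theorem \ref{thm:main} thus cannot be lowered in this case.
\end{remark}

\subsection{Relation to other work on GMRES convergence}\label{sec:other}

The orthogonality relations used in Lemma \ref{lem:key} are classical \cite{EES}. Using them only in the second argument gives $\langle\mC\br^m,\br^m\rangle_\mD=\langle\mC\br^m,\br^m-\br^{m+1}\rangle_\mD$, and hence Elman's bound $\N{\br^{m+1}}_\mD^2\le(1-\mu^2)\N{\br^m}_\mD^2$. Using them in both arguments, as in \eqref{eq:key0}, is what replaces $\mu^2$ by $\mu$. G\"uttel and Nyman \cite{GN} have recently used such relations between consecutive residuals to extend Elman's one-step bound to flexible GMRES. We are not aware of an earlier statement of \eqref{eq:three}.

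The order $O(\mu^{-1})$ itself is known, by two routes.
\begin{enumerate}
\item The first is that of \cite{BGT}, refined by Beckermann \cite{Be} through a norm bound for Faber polynomials of an operator; see \cite{Em} for a recent account. It gives the convergence factor $1-\frac4{3\sqrt3}\mu+O(\mu^2)$ per step. This is better than our $(1+2\mu)^{-1/4}=1-\frac12\mu+O(\mu^2)$, but the difference affects only the unspecified constants $C_1$ and $m_0$.
\item The second is the closest to ours. Korpelevich's extragradient method \cite{Ko} has this complexity for strongly monotone Lipschitz operators \cite{Ts,MOP}. On a linear system it applies the residual polynomial $1-\tau z+\tau^2z^2$. One can therefore bound GMRES by rotating the convex field of values into the right half-plane, choosing the step size $\tau$, proving the extragradient contraction estimate, and comparing the two methods.
\end{enumerate}
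Both routes construct a polynomial and estimate its value at $\mC$. Lemma \ref{lem:key} works with the GMRES residuals themselves, and needs no comparison polynomial, no step size and no geometric information on the field of values beyond \eqref{eq:fov}.

Finally, \eqref{eq:three} with $m=1$ involves only the first two steps. The decay estimate of Lemma \ref{lem:key}, and with it Theorems \ref{thm:gmres} and \ref{thm:main}, therefore remains true when GMRES is restarted after every second step.

\end{document}
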